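# A dichotomy for systems of equations with shared nonexpansive mappings of bounded range in real Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study all finite systems of equations formed from unknown nonexpansive mappings of a real Hilbert space by composition and by linear combination with scalar coefficients. A mapping may be shared, that is, it may occur at several different arguments. For deterministic methods, with the ranges and one solution lying in the unit ball, we prove a dichotomy. Either residual $\varepsilon$ is attainable with polynomially many evaluations in $1/\varepsilon$, independently of the space, or some fixed accuracy is unattainable in $\ell^2$ with any bounded number of evaluations. The first case occurs exactly when solvability is inherited by closed invariant subspaces, and exactly when the system has a finite algebraic certificate. For rational coefficients this property is decidable and NP-hard. We also show that a system which is solvable for all nonexpansive mappings of bounded range reduces to repeated use of Browder's fixed point theorem. Finally, without boundedness, we characterize the systems whose solution set is always convex and whose nearest solution can be reached by evaluations and linear combinations. This last result covers variational inclusions with shared maximal monotone operators.

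**Keywords:** System of variational inclusions; Shared mapping; Nonexpansive mapping; Invariant subspace; Oracle complexity

## 1 Introduction

In what follows, $H$ is a real Hilbert space and $P_C$ is the metric projection onto a nonempty closed convex set $C\subset H$. A mapping $T$ is nonexpansive when $\|Tx-Ty\|\le\|x-y\|$ on its domain.

Given a mapping $A$ and a maximal monotone operator $M$, the variational inclusion problem asks for $x\in H$ with $0\in Ax+Mx$. If $M$ is the normal cone $N_C$, this is a variational inequality, for which Censor et al. [1] introduced the subgradient extragradient method in 2011. Coupled variational inequalities were studied by Ceng et al. [2] in 2008 and by Kangtunyakarn [3] in 2013.

In 2021, Kheawborisut and Kangtunyakarn [4] considered two inclusions that share an inverse strongly monotone mapping:

$$0\in Ax+M_Ax,\qquad 0\in Ax+M_Bx. \tag{1}$$

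Writing $J_{M,\lambda}=(I+\lambda M)^{-1}$, they replaced (1), when it is consistent, by the equation

$$x=J_{M_A,\lambda_A}(I-\lambda_AA)\bigl(\mu x+(1-\mu)J_{M_B,\lambda_B}(I-\lambda_BA)x\bigr), \tag{2}$$

in which $A$ is applied at two different points. They added a finite family of variational inequalities and proved strong convergence to the common solution nearest to a given point.

Each of these papers treats one system and designs a method for it. Here we ask which systems can be solved at all, when a solution is known to exist and the operators may be shared as in (1) and (2).

Fix a linear subspace $V\subset(\mathbb R^2)^n$ and a surjection $c:\{1,\dots,n\}\to\{1,\dots,p\}$. We call $(V,c)$ a *system*. Let $V_H\subset(H\times H)^n$ be defined by the same linear equations as $V$. An *instance* is a family $T=(T_1,\dots,T_p)$ of nonexpansive mappings $H\to H$. The problem is to

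$$\text{find } z=\bigl((a_1,b_1),\dots,(a_n,b_n)\bigr)\in V_H\ \text{ such that }\ T_{c(j)}a_j=b_j\quad(1\le j\le n). \tag{3}$$

The solution set is denoted by $\Gamma$. The residual of $z\in V_H$ is $\operatorname{res}(z)=\max_j\|T_{c(j)}a_j-b_j\|$.

Any finite set of equations built by composition and scalar linear combination takes the form (3), once the argument and value of each occurrence of a mapping are named. Inclusions also take this form. By Minty's theorem [5], $M\mapsto T=2J_{M,1}-I$ is a bijection from maximal monotone operators to nonexpansive mappings, and

$$v\in Mx\iff T(x+v)=x-v. \tag{4}$$

Similarly, $A$ is $\alpha$-inverse strongly monotone exactly when $I-2\alpha A$ is nonexpansive.

Broad sufficient conditions for solving coupled inclusions were given by Combettes [6], by Bùi and Combettes [7] and, through small-gain arguments, by Qu et al. [8]. Impossibility results for prescribed classes of algorithms appear in [9–11]. The exact complexity of the single equation $Tx=x$ was found by Park and Ryu [12]. For Lipschitz mappings, exponential lower bounds go back to Hirsch et al. [13], and Lin and Sternfeld [14] showed that approximate fixed points need not exist in infinite dimensions. We know of no earlier characterization of the solvable systems in which a mapping may occur at several arguments.

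Sharing changes the question in two ways. A method may identify occurrences or average them. A counterexample must use one mapping to defeat every possible placement of its occurrences.

Our main result, Theorem 3.2, answers the question for mappings of bounded range and deterministic methods. Theorem 3.3 needs no boundedness and determines which systems admit a nearest-point convergence theorem of the kind proved in [4]. In Section 4 we derive a converse to Browder's theorem and show that the criterion is decidable but NP-hard. All negative results concern the stated classes of mappings, not subclasses such as projections.

Several ingredients have earlier sources. Our algorithm is a shrinking projection method [15] applied to a semidefinite relaxation. The weights in Lemma 2.7 are the diagonal scalings of robust control [16], and the cut-off in that lemma resembles those used to retract a ball of $L^2$ onto its sphere [17]. Step 1 of Lemma 2.6 is a variant of Kirszbraun's argument, related to [18]. Mapping a system into itself is analogous to the folding of conjunctive queries [19].

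## 2 Preliminaries

Products of Hilbert spaces carry the Euclidean product norm. For any subspace $Y\subset\mathbb R^m$ we define $Y_H$ as above. Real matrices act on tuples of vectors, and linear maps between Hilbert spaces act componentwise. An inequality between quadratic forms on $\mathbb R^m$ remains valid on $H^m$, by summation over an orthonormal basis. The distance to the empty set is $+\infty$. We shall use the projection inequality

$$\|z-P_Cu\|^2\le\|z-u\|^2-\|P_Cu-u\|^2,\qquad z\in C. \tag{5}$$

**Lemma 2.1** *The following facts are known.*

(i) (Kirszbraun; see [20]) *A nonexpansive mapping from a subset of $H$ into a closed convex set $C\subset H$ extends to a nonexpansive mapping $H\to C$.*

(ii) (Browder [21]) *A nonexpansive mapping $H\to H$ with bounded range has a fixed point.*

(iii) (Łojasiewicz; see [22]) *If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|\le C|f|^\gamma$ for some $C>0$ and $\gamma\in(0,1]$.*

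(iv) (Hardy) *For $f\in L^2(0,S)$, the function $s\mapsto s^{-1}\int_0^sf$ has $L^2$ norm at most $2\|f\|$.*

(v) (Gaussian kernel; see [23]) *If $H$ is separable, there is $\phi:H\to\ell^2$ with $\langle\phi(x),\phi(y)\rangle=e^{-\|x-y\|^2/2}$. This mapping is nonexpansive, and its values at distinct points are linearly independent.*

For $g=(a,b)$ put $q(g)=\|a\|^2-\|b\|^2$. Let $\Delta_i$ be the set of probability vectors in $\mathbb R^n$ supported on $c^{-1}(i)$, and let $\Delta=\bigcup_i\Delta_i$. For $\lambda\in\Delta_i$ write $T_\lambda=T_i$ and

$$z_\lambda=\sum_j\lambda_jz_j=(a_\lambda,b_\lambda).$$

For $z\in(H\times H)^n$, $w\in(H'\times H')^n$ and $g\in H\times H$, define

$$m_j(g)=q(g-z_j)+q(w_j),\qquad Q_\lambda(z,w)=\frac12\sum_{j,k}\lambda_j\lambda_k\,q(z_j-z_k)+\sum_j\lambda_j\,q(w_j).$$

Expanding the squares gives

$$\sum_j\lambda_jm_j(g)=q(g-z_\lambda)+Q_\lambda(z,w). \tag{6}$$

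One should think of $z$ as the part of a solution lying in the subspace explored by a method, and of $w$ as the orthogonal remainder.

**Definition 2.2** A pair $(z,w)\in V_H\times V_{H'}$ is *admissible* if

- (A1) $q(z_j-z_k)+q(w_j-w_k)\ge0$ whenever $c(j)=c(k)$;
- (A2) $Q_\lambda(z,w)\ge0$ for all $\lambda\in\Delta$.

A vector $\lambda\in\Delta$ is *forced* if $Q_\lambda$ vanishes at every admissible pair. The set of forced vectors is $\Lambda$. The smallest subspace of $V$ such that $z\in W_H$ for all admissible pairs is denoted by $W$.

If $z$ solves some instance, then $(z,0)$ is admissible. Hence $\Gamma\subset W_H$.

**Lemma 2.3** *There are finite-dimensional spaces $E,E'$ and an admissible pair $(z^\circ,w^\circ)\in V_E\times V_{E'}$ such that*

$$\Lambda=\{\lambda\in\Delta:Q_\lambda(z^\circ,w^\circ)=0\},\qquad W=\{\langle z^\circ,e\rangle:e\in E\},$$

*where the inner product is taken componentwise. In particular, $\Lambda$ is compact and semialgebraic.*

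*Proof* The expressions in (A1) and (A2) are linear in the Gram matrices of the $2n$ components of $z$ and of $w$. Choose finitely many admissible pairs whose pairs of Gram matrices span those of all admissible pairs. We may realize them in finite dimensions. Let $(z^\circ,w^\circ)$ be their orthogonal sum.

Gram matrices add, so this pair is admissible. If $Q_\lambda$ vanishes at it, then $Q_\lambda$ vanishes at each summand, and by linearity at every admissible pair. Finally, $\{\langle z,e\rangle\}_e$ is the range of the Gram matrix of $z$, and the range of a sum of positive semidefinite matrices is the sum of their ranges. □

**Definition 2.4** (i) A square matrix $K$ is a *Browder matrix* if, after a permutation of the indices, it is block lower triangular and each diagonal block is nonexpansive for a norm $(\sum_l\omega_ly_l^2)^{1/2}$ with all $\omega_l>0$. The empty matrix is allowed. The *graph* of $K$ is $\{((Ky)_l,y_l)_l:y\in\mathbb R^k\}$, and we write its elements as $(Ky,y)$.

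(ii) A *pattern* $\pi$ consists of a set $F\subset\{1,\dots,n\}$ and a partition of its complement into classes $I_1,\dots,I_k$, such that $c$ has a constant value $i_l$ on $I_l$. For $h\in(\mathbb R^2)^k$, let $\iota h\in(\mathbb R^2)^n$ have entries $h_l$ on $I_l$ and $0$ on $F$. Put $U_\pi=\iota^{-1}(V)$. The pattern is *good* if $U_\pi$ contains the graph of a Browder matrix, and *bad* otherwise.

(iii) Given a pattern and $\lambda^j\in\Delta_{c(j)}$ for $j\in F$, let $\Theta z$ have entries $z_{\lambda^j}$ for $j\in F$ and $0$ elsewhere. A *certificate* is a good pattern, with its matrix $K$, together with forced vectors $\lambda^j$ such that

$$\Theta W\subset V+\operatorname{ran}\iota. \tag{7}$$

A certificate is a recipe for building solutions. By (7), there is a linear map $h=(h',h'')$ on $W$ with $\Theta z+\iota h(z)\in V$. Putting $D=h'-Kh''$, we obtain

$$\Psi(z,y):=\Theta z+\iota(Dz+Ky,\,y)\in V_H,\qquad z\in W_H,\ y\in H^k.$$

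The residual of $\Psi(z,y)$ is at most the largest error in the equations

$$T_\lambda a_\lambda=b_\lambda\qquad(\lambda\in\Lambda), \tag{8}$$

$$y_l=T_{i_l}\bigl((Dz+Ky)_l\bigr)\qquad(1\le l\le k). \tag{9}$$

If the ranges are bounded, then (9) has a solution for every $z$. Indeed, Lemma 2.1(ii) applies to one diagonal block after another, in the weighted norms.

A nonexpansive mapping $T_i$ from a subset of $H$ into $H$ is *compatible* with $(z,w)$ if $m_j(x,T_ix)\ge0$ for all $x$ in its domain and all $j\in c^{-1}(i)$. A family is compatible if each member is. Since $m_j(x,\cdot)$ is concave, convex combinations preserve compatibility.

**Lemma 2.5** (i) *If an instance on $H$ is compatible with $(z,w)$, then $\|T_\lambda a_\lambda-b_\lambda\|^2\le Q_\lambda(z,w)$ for all $\lambda\in\Delta$.*

(ii) *Let $H',H''$ be orthogonal closed subspaces of $H$, and let $(z,w)\in V_{H'}\times V_{H''}$ be admissible. Every compatible family of mappings from subsets of $H'$ into $H'$ extends to an instance on $H$ with solution $z+w$. If the given values and $z+w$ have norm at most one, the extension can be chosen with values in the unit ball.*

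*Proof* For (i), put $g=(a_\lambda,T_\lambda a_\lambda)$ in (6).

For (ii), note that $m_j(g)=q(g-z_j-w_j)$ for $g\in H'\times H'$. Adjoin each $z_j+w_j$ to the graph of $T_{c(j)}$. By compatibility and (A1), the enlarged sets are graphs of nonexpansive mappings. Apply Lemma 2.1(i). □

The next lemma shows that a compatible mapping has room to be perturbed away from the points where Lemma 2.5(i) determines it.

**Lemma 2.6** *Let $E\subset H$ be finite-dimensional, let $z\in(E\times E)^n$, and suppose that $Q_\lambda(z,w)\ge0$ on $\Delta$. Put*

$$Z_i=\{a_\lambda:\lambda\in\Delta_i,\ Q_\lambda(z,w)=0\}. \tag{10}$$

*For each $r>0$ there are $\theta\in(0,1)$ and compatible mappings $B_i:H\to E$ with bounded range such that, whenever $\operatorname{dist}(x,Z_i)\ge r$,*

$$\|B_ix-B_ix'\|\le(1-\theta)\|x-x'\|\quad(x'\in H),\qquad m_j(x,B_ix)\ge\theta\quad(c(j)=i). \tag{11}$$

*Proof* Fix $i$. Put $\widehat E=E\oplus\mathbb R$ and $Y=\operatorname{conv}\{b_j:c(j)=i\}$.

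*Step 1. A compatible mapping from a subset of $\widehat E$ into $Y$ has a compatible extension $\widehat E\to Y$.*

Form a finite list $(g_l,s_l)$ from the pairs $(z_j,q(w_j))$ with $c(j)=i$ and from finitely many graph points, the latter with $s_l=0$. Let $x_l$ be the first component of $g_l$. For $x\in\widehat E$, the minimax theorem and the computation behind (6) give

$$\max_{y\in Y}\min_l\bigl[q((x,y)-g_l)+s_l\bigr]=\min_\mu\Bigl[\Bigl\|x-\sum_l\mu_lx_l\Bigr\|^2+\frac12\sum_{l,l'}\mu_l\mu_{l'}\bigl(q(g_l-g_{l'})+s_l+s_{l'}\bigr)\Bigr], \tag{12}$$

where $\mu$ ranges over probability vectors.

Each term of the double sum that involves a graph point is nonnegative, by nonexpansiveness or compatibility. The remaining terms add up to a nonnegative multiple of some $Q_\lambda(z,w)$. Thus (12) is nonnegative. Compactness of $Y$ now gives an extension to $x$, and Zorn's lemma gives an extension to $\widehat E$.

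*Step 2. Construction of $B_i$.*

Let $\mathbb B\subset\widehat E$ be the closed ball about $0$ of radius $M=r+\max_j\|a_j\|$. The compact set $X=\{x\in\mathbb B:\operatorname{dist}(x,Z_i)\ge r\}$ contains the boundary of $\mathbb B$.

For $x\in X$, the value of (12) without graph points is positive. Hence there are $y_x\in Y$ and $\rho_x\in(0,M)$ such that $m_j(x',y_x)\ge\rho_x$ whenever $\|x'-x\|\le2\rho_x$ and $c(j)=i$. By Step 1, the constant mapping $y_x$ on this ball extends to a compatible $B^x:\widehat E\to Y$. For $x',x''\in\mathbb B$ with $\|x'-x\|<\rho_x$,

$$\|B^xx'-B^xx''\|\le(\|x'-x''\|-\rho_x)_+\le\Bigl(1-\frac{\rho_x}{2M}\Bigr)\|x'-x''\|.$$

Cover $X$ by finitely many open balls with centers $x$ and radii $\rho_x$, and let $\bar B$ be the mean of the corresponding $B^x$. Then $\bar B$ is compatible and satisfies (11), with some $\theta>0$, for $x\in X$ and $x'\in\mathbb B$.

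The mapping $f(x)=P_{\mathbb B}(P_Ex,\|x-P_Ex\|)$ is nonexpansive on $H$, fixes every $a_j$, and sends $\{x:\operatorname{dist}(x,Z_i)\ge r\}$ into $X$. Take $B_i=\bar B\circ f$, and use the smallest $\theta$ over $i$. □

**Lemma 2.7** *Suppose that a subspace $U\subset(\mathbb R^2)^k$ contains the graph of no Browder matrix. Then there are strict contractions $S_1,\dots,S_k$ of $\ell^2$ with bounded range such that*

$$\inf_{y_1,\dots,y_k}\operatorname{dist}\bigl((y_l,S_ly_l)_l,\ U_{\ell^2}\bigr)>0.$$

*Proof* *Step 1. There are vectors $\alpha_l,\beta_l$ in a Euclidean space $Y$, not all zero, such that*

$$\sum_l(b_l\beta_l-a_l\alpha_l)=0\quad\text{for all }(a,b)\in U, \tag{13}$$

*and, for each $l$, either $\alpha_l=\beta_l=0$ or $|\alpha_l|<|\beta_l|$.*

We use induction on $k$, the case $k=0$ being vacuous. Let $U^\circ$ be the space of scalar tuples $(\alpha,\beta)$ satisfying (13). Consider the convex cone generated by the vectors $(\beta_l^2-\alpha_l^2)_l$ with $(\alpha,\beta)\in U^\circ$. If it meets the open positive orthant, stacking finitely many elements of $U^\circ$ proves the claim.

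Otherwise, separation gives $\omega\ge0$, $\omega\ne0$, such that $\sum_l\omega_l\beta_l^2\le\sum_l\omega_l\alpha_l^2$ on $U^\circ$. Let $J$ be the support of $\omega$. The rule $\alpha_J\mapsto\beta_J$ is well defined on a subspace, and it extends to a matrix $K_J^{\mathsf T}$ that is nonexpansive for the weights $\omega_l$. Then $K_J$ is nonexpansive for the weights $1/\omega_l$. Its graph, padded with zeros, is annihilated by $U^\circ$ and therefore lies in $U$.

Let $U'$ be the projection of $U$ onto the indices outside $J$. Suppose that $U'$ contains the graph of a Browder matrix $K'$. Lift this graph linearly to $U$, and subtract elements of the graph of $K_J$ to make $b_J=0$. It follows that $U$ contains the graph of a Browder matrix

$$\begin{pmatrix}K'&0\\ *&K_J\end{pmatrix},$$

a contradiction. So the induction hypothesis applies to $U'$, and we extend the resulting vectors by zeros.

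*Step 2. A cut-off.*

Identify $\ell^2$ with $L^2([0,1];Y)$. For $\epsilon>0$, choose a compactly supported $C^1$ function $\psi:[0,\infty)\to[0,1]$ with $\psi=1$ on $[0,1]$ and $|s\psi'(s)|\le\epsilon$. A slowly decreasing function of $\log s$ will do. Put

$$\tilde y(t)=(y(t),1),\qquad s_y(t)=\int_0^t|\tilde y|^2,\qquad \mathcal Cy(t)=\psi(s_y(t))\,\tilde y(t).$$

Then $\|\mathcal Cy\|^2\le\int_0^\infty\psi^2$. The pointwise derivative of $\mathcal Cy$ in a direction $v$ is

$$\psi(s_y(t))\,(v(t),0)+2\psi'(s_y(t))\,\tilde y(t)\int_0^t\langle y,v\rangle.$$

Substitute $s=s_y(t)$ and apply Lemma 2.1(iv) to $|v|/|\tilde y|$. This shows that the second term has $L^2$ norm at most $4\epsilon\|v\|$. Integration along segments shows that $\mathcal C$ is $(1+4\epsilon)$-Lipschitz.

*Step 3. The contractions.*

Put $S_l=0$ if $\beta_l=0$, and otherwise

$$S_ly(t)=\psi(s_y(t))\bigl(\langle\alpha_l,y(t)\rangle+\epsilon|\tilde y(t)|\bigr)\frac{\beta_l}{|\beta_l|^2}.$$

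This mapping has bounded range and Lipschitz constant at most $(1+4\epsilon)(|\alpha_l|+\epsilon)/|\beta_l|$. Fix $\epsilon$ so that all these constants are less than one.

By (13), the bounded linear operator

$$\mathcal L(a,b)=\sum_l\bigl(\langle\beta_l,b_l(\cdot)\rangle-\langle\alpha_l,a_l(\cdot)\rangle\bigr)\in L^2[0,1]$$

vanishes on $U_{\ell^2}$. Given $y_1,\dots,y_k$, let $\tau\le1$ be the first time at which $s_{y_l}=1$ for some $l$ with $\beta_l\ne0$. On $[0,\tau]$,

$$\mathcal L\bigl((y_l,S_ly_l)_l\bigr)=\epsilon\sum_{l:\,\beta_l\ne0}|\tilde y_l|.$$

The right side has norm at least $\epsilon$ in $L^2[0,\tau]$. Hence the distance in the statement is at least $\epsilon/\|\mathcal L\|$. □

Lemma 2.7 uses a separate mapping for each occurrence. We now let a shared mapping play all of these roles at once.

**Lemma 2.8** *Let $H$ be separable, let $Z_1,\dots,Z_p\subset H$, and let $r>0$. There are a separable infinite-dimensional Hilbert space $X$, constants $L,\nu>0$ and $\rho\in(0,1)$, and mappings $\Phi_i:H\times X\to X$ with the following properties.*

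(i) *We have $\|\Phi_i(x,y)\|\le L$ and*

$$\|\Phi_i(x,y)-\Phi_i(x',y')\|\le L\|x-x'\|+\rho\|y-y'\|.$$

*Moreover, $\Phi_i(x,y)=0$ if $\operatorname{dist}(x,Z_i)\le r/2$.*

(ii) *Let $\pi$ be a bad pattern. Suppose that $\operatorname{dist}(x_l,Z_{i_l})\ge r$ for all $l$, and that $\|x_l-x_{l'}\|\ge r$ whenever $l\ne l'$ and $i_l=i_{l'}$. Then, for all $y_1,\dots,y_k\in X$,*

$$\operatorname{dist}\bigl((y_l,\Phi_{i_l}(x_l,y_l))_l,\ (U_\pi)_X\bigr)\ge\nu.$$

*Proof* Apply Lemma 2.7 to $U_\pi$ for each of the finitely many bad patterns. Give the pairs $(\pi,l)$ distinct integer labels $m(\pi,l)$, and denote the corresponding contractions by $S_m$. Let $\rho<1$ bound their Lipschitz constants, and let $\nu_0>0$ be a lower bound for the infima in that lemma.

Choose Lipschitz functions $\psi_m:\mathbb R\to[0,1]$ that equal one on $[m-\frac14,m+\frac14]$ and vanish outside $(m-\frac12,m+\frac12)$. Choose Lipschitz functions $\chi_i:H\to[0,1]$ that vanish where $\operatorname{dist}(\cdot,Z_i)\le r/2$ and equal one where this distance is at least $r$.

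Take $\beta>0$ with $e^{-\beta^2r^2/2}\le1/(2n)$. Let $\xi_{is}$ be independent standard Gaussian variables on their canonical probability space $\Omega$, and put $G_i(x)=\sum_s\phi_s(\beta x)\xi_{is}$, with $\phi$ from Lemma 2.1(v). Define $X=L^2(\Omega;\ell^2)$ and

$$\Phi_i(x,y)(\omega)=\chi_i(x)\sum_m\psi_m\bigl(G_i(x)(\omega)\bigr)\,S_m\bigl(y(\omega)\bigr).$$

At most one term is nonzero at each $\omega$, the $S_m$ are bounded, and $\|G_i(x)-G_i(x')\|_{L^2}\le\beta\|x-x'\|$. This proves (i).

In (ii), the Gaussian vector $(G_{i_l}(x_l))_l$ has unit variances and off-diagonal covariances in $[0,1/(2n)]$. Its covariance matrix therefore has spectrum in $[\frac12,\frac32]$, and its density has a uniform positive lower bound on each bounded set. Consequently the event

$$|G_{i_l}(x_l)-m(\pi,l)|\le\tfrac14\quad\text{for all }l$$

has probability at least some $p_0>0$ that does not depend on the points or on $\pi$. On this event, $\Phi_{i_l}(x_l,y_l)(\omega)=S_{m(\pi,l)}(y_l(\omega))$ for all $l$. Integrating the squared distance gives (ii) with $\nu=\nu_0\sqrt{p_0}$. □

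**Lemma 2.9** *Let $E$ be finite-dimensional, let $z\in(E\times E)^n$, and suppose that $Q_\lambda(z,w)\ge0$ on $\Delta$. Assume that*

$$\Theta z\notin(V+\operatorname{ran}\iota)_E \tag{14}$$

*for every good pattern and every choice of $\lambda^j\in\Delta_{c(j)}$, $j\in F$, with $Q_{\lambda^j}(z,w)=0$. Then there are a separable infinite-dimensional space $H\supset E$ and an instance on $H$, with bounded ranges and compatible with $(z,w)$, such that $\inf_{V_H}\operatorname{res}>0$.*

*Proof* By compactness, the distances from $\Theta z$ to the subspaces in (14) have a common lower bound $d>0$. Since $U_\pi=\iota^{-1}(V)$, there is also $C_0$ such that, for every pattern and in every Hilbert space $X$,

$$\operatorname{dist}(h,(U_\pi)_X)\le C_0\operatorname{dist}(\iota h,V_X). \tag{15}$$

Define $Z_i$ by (10), and let $N=n^2+n+1$.

*Step 1. Construction.*

We build spaces $E=H_0\subset\dots\subset H_N$, compatible instances $T^t$ on $H_t$ with bounded ranges, and numbers $r_t>0$. Take $T^0$ from Lemma 2.6 and $r_0<d/(5\sqrt n)$.

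Given stage $t$, apply Lemma 2.6 on $H_t$ with radius $r_t/2$, obtaining $B_i$ and $\theta$. Put $\widetilde T_i=(1-\tau)T_i^t+\tau B_i$, where $\tau\in(0,1)$ is so small that $\sup_x\|\widetilde T_ix-T_i^tx\|\le r_t$. These mappings are compatible and satisfy (11) with $\tau\theta$ in place of $\theta$.

Apply Lemma 2.8 on $H_t$ with radius $r_t$, obtaining $X_t,\Phi_i,L,\rho$ and $\nu_t$. Choose $\sigma_t>0$ with $\sigma_t^2L^2\le(1-\rho^2)\tau\theta$. Define

$$H_{t+1}=H_t\oplus X_t,\qquad T_i^{t+1}(x,y)=\bigl(\widetilde T_ix,\ \sigma_t\Phi_i(x,y/\sigma_t)\bigr).$$

We check nonexpansiveness at $(x,y)$ and $(x',y')$. If both $x$ and $x'$ are within $r_t/2$ of $Z_i$, the second components of the images vanish and there is nothing to prove. Otherwise, by the Cauchy–Schwarz inequality, the squared distance between the images is at most

$$\begin{aligned}
&(1-\tau\theta)^2\|x-x'\|^2+\bigl(\sigma_tL\|x-x'\|+\rho\|y-y'\|\bigr)^2\\
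&\quad\le\Bigl((1-\tau\theta)^2+\frac{\sigma_t^2L^2}{1-\rho^2}\Bigr)\|x-x'\|^2+\|y-y'\|^2\\
&\quad\le\|x-x'\|^2+\|y-y'\|^2.
\end{aligned}$$

The new value of $m_j$ is $m_j(x,\widetilde T_ix)+\|y\|^2-\sigma_t^2\|\Phi_i(x,y/\sigma_t)\|^2$. It is nonnegative, because the first term is at least $\tau\theta$ wherever $\Phi_i\ne0$. Thus $T^{t+1}$ is compatible. Finally, choose

$$0<r_{t+1}<\min\Bigl\{\frac{r_t}{2},\ \frac{\sigma_t\nu_t}{5\sqrt n\,C_0}\Bigr\}. \tag{16}$$

Let $H=H_N$ and $T=T^N$, and let $\Pi_t$ be the projection onto $H_t$. Summing the changes made at the successive stages gives

$$\|\Pi_tT_i\xi-T_i^t\Pi_t\xi\|\le2r_t,\qquad\xi\in H. \tag{17}$$

*Step 2. An approximate solution determines a pattern.*

Suppose that $z'=((a_j',b_j'))_j\in V_H$ has residual at most $r_N$. For $0\le t\le N$ put

$$F_t=\{j:\operatorname{dist}(\Pi_ta_j',Z_{c(j)})<r_t\},$$

$$\mathcal E_t=\{(j,k):c(j)=c(k),\ \|\Pi_t(a_j'-a_k')\|<r_t\}.$$

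Both sets decrease with $t$, and together they have at most $n^2+n$ elements. So there is $t<N$ with $F_t=F_{t+1}$ and $\mathcal E_t=\mathcal E_{t+1}$. Since $2r_{t+1}<r_t$, the relation $\mathcal E_t$ is transitive and hence an equivalence relation. Let $\pi$ consist of $F=F_t$ and the classes of this relation restricted to the complement of $F$.

Put $g_j=(\Pi_{t+1}a_j',\,T^{t+1}_{c(j)}\Pi_{t+1}a_j')$. By (17), $\|g_j-\Pi_{t+1}z_j'\|\le3r_{t+1}$.

For $j\in F$, choose $\lambda^j\in\Delta_{c(j)}$ with $Q_{\lambda^j}(z,w)=0$ and $\|\Pi_{t+1}a_j'-a_{\lambda^j}\|<r_{t+1}$. By Lemma 2.5(i), $z_{\lambda^j}$ lies on the graph of $T_{c(j)}^{t+1}$, so $\|g_j-z_{\lambda^j}\|\le2r_{t+1}$.

For each class $I_l$, let $h_l$ be one of the $g_j$ with $j\in I_l$. Then $\|g_j-h_l\|\le2r_{t+1}$ throughout the class. Altogether,

$$\operatorname{dist}(\Theta z+\iota h,\ V_{H_{t+1}})\le5\sqrt n\,r_{t+1}. \tag{18}$$

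*Case 1. The pattern is good.* Projecting (18) onto $E$ puts $\Theta z$ at distance less than $d$ from $(V+\operatorname{ran}\iota)_E$. This contradicts the choice of $d$.

*Case 2. The pattern is bad.* Let $\hat h$ be the projection of $h$ onto $X_t$. The projection of $\Theta z$ is zero, so (15), (16) and (18) give

$$\operatorname{dist}(\hat h,(U_\pi)_{X_t})<\sigma_t\nu_t.$$

On the other hand, $\hat h_l=(y_l,\sigma_t\Phi_{i_l}(x_l,y_l/\sigma_t))$, where $(x_l,y_l)$ is the first component of $h_l$. By the definitions of $F_t$ and $\mathcal E_t$, the points $x_l$ satisfy the hypotheses of Lemma 2.8(ii). The same distance is therefore at least $\sigma_t\nu_t$, a contradiction.

Hence every point of $V_H$ has residual greater than $r_N$. □

## 3 Main result

A *deterministic method* successively chooses an index $i$ and a point $x$, as arbitrary functions of the earlier answers, and receives $T_ix$. It then returns a point of $V_H$. Only evaluations are counted.

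An instance is *normalized* if all values $T_ix$ and at least one solution have norm at most one. Every consistent instance with bounded ranges becomes normalized after a rescaling $T_i\mapsto R^{-1}T_i(R\,\cdot)$. A closed linear subspace is *invariant* if every $T_i$ maps it into itself.

We first give an algorithm for the forced equations (8). Fix $u\in V_H$ and numbers $\eta_t>0$. Let $\Delta^t\subset\Delta$ be a finite set containing an $\eta_t$-net of each $\Delta_i$ in the $\ell^1$ norm. Let $\mathcal G_i^t$ be the set of graph points of $T_i$ obtained before round $t$, with $\mathcal G_i^0=\emptyset$.

Define $C_t(R)$ to be the set of $z\in W_H$ for which some $w\in V_{\mathbb R^{2n}}$ satisfies (A1) and

$$\|z-u\|^2+\|w\|^2\le R^2,\qquad q(g-z_j)+q(w_j)\ge0\quad(1\le j\le n,\ g\in\mathcal G_{c(j)}^t).$$

Round $t=0,1,\dots$ is

$$\begin{cases}
R_t=\min\{R\in\{1,2,\dots\}:C_t(R)\ne\emptyset\},\\
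z^t=P_{C_t(R_t)}u,\\
\text{evaluate }T_\lambda a_\lambda^t\text{ for all }\lambda\in\Delta^t.
\end{cases} \tag{19}$$

**Lemma 3.1** *Suppose that $\Gamma\ne\emptyset$. The ranges need not be bounded.*

(i) *The set $C_t(R)$ is closed and convex, decreases with $t$, and contains every solution within distance $R$ of $u$. The components of $z^t$ lie in the span of the components of $u$ and the earlier answers.*

(ii) *Put $\delta_t=\|z^{t+1}-z^t\|+\eta_t\|z^t\|$. If $\delta_t\le1$ and $\|u\|+R_{t+1}\le M$, then*

$$\|T_\lambda a_\lambda^{t+1}-b_\lambda^{t+1}\|\le C\delta_t^{\gamma}\qquad(\lambda\in\Lambda),$$

*where $C,\gamma>0$ depend only on the system and on $M$.*

(iii) *If $\eta_t\to0$, then $z^t$ converges strongly to a point of $W_H$ satisfying (8).*

*Proof* (i) Closedness follows because the witnesses $w$ lie in a compact set. Given feasible pairs $(z,w)$ and $(z',w')$ and $s\in[0,1]$, put

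$$\bar z=sz+(1-s)z',\qquad\bar w=\sqrt s\,w\oplus\sqrt{1-s}\,w'\oplus\sqrt{s(1-s)}\,(z-z'). \tag{20}$$

The value of each constraint expression at $(\bar z,\bar w)$ is the corresponding convex combination of its values at the two pairs. The $2n$ components of $\bar w$ can be moved isometrically into $\mathbb R^{2n}$. This proves convexity. Constraints are only added as $t$ grows, and a solution has the witness $w=0$.

Let $P$ project onto the span of the components of $u$ and of the known graph points. Replacing $(z,w)$ by $(Pz,\,w\oplus(z-Pz))$ changes none of the constraint expressions. Hence $z^t=Pz^t$, and the last assertion follows by induction.

(ii) Let $w$ be a witness for $z^{t+1}$, and write $Q_\lambda=Q_\lambda(z^{t+1},w)$. For $\lambda\in\Delta_i$, choose $\mu\in\Delta^t\cap\Delta_i$ within $\eta_t$ of $\lambda$. Then $\|a_\mu^t-a_\lambda^{t+1}\|\le\delta_t$. Formula (6) with $g=(a_\mu^t,T_ia_\mu^t)$ gives

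$$\|T_ia_\mu^t-b_\lambda^{t+1}\|^2\le Q_\lambda+\delta_t^2.$$

Therefore, for all $\lambda\in\Delta$,

$$Q_\lambda\ge-\delta_t^2,\qquad\|T_\lambda a_\lambda^{t+1}-b_\lambda^{t+1}\|\le\delta_t+(Q_\lambda+\delta_t^2)^{1/2}. \tag{21}$$

We may assume $\Lambda\ne\emptyset$. Consider the compact semialgebraic set of pairs in $V_{\mathbb R^{2n}}\times V_{\mathbb R^{2n}}$ that satisfy (A1) and have norm at most $M$. On this set, the continuous semialgebraic function $\max_\Lambda|Q_\lambda|$ vanishes wherever $\max_\Delta(-Q_\lambda)_+$ does, by the definition of $\Lambda$. Apply Lemma 2.1(iii) to an isometric copy of $(z^{t+1},w)$. It gives $|Q_\lambda|\le C'\delta_t^{2\gamma}$ on $\Lambda$, and (21) proves the assertion.

(iii) The integers $R_t$ are nondecreasing and bounded, so they are eventually constant. From then on, (5) gives

$$\|z^s-z^t\|^2\le\|z^s-u\|^2-\|z^t-u\|^2,\qquad s\ge t. \tag{22}$$

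Thus $z^t$ is a Cauchy sequence and $\delta_t\to0$. Now apply (ii). □

By (i), the projection in (19) is a finite-dimensional problem. It is a semidefinite program in $z$ and the Gram matrix of $z\oplus w$.

**Theorem 3.2** *For a system $(V,c)$, the following statements are equivalent.*

(i) *There are $C,\kappa>0$ such that, for every Hilbert space and every $\varepsilon\in(0,1)$, some deterministic method attains residual at most $\varepsilon$ on all normalized instances with at most $C\varepsilon^{-\kappa}$ evaluations.*

(ii) *For every $\varepsilon>0$, some deterministic method attains residual at most $\varepsilon$ on all normalized instances on $\ell^2$, with a number of evaluations bounded independently of the instance.*

(iii) *For every consistent instance with bounded ranges and every invariant subspace $H_0$, there is a solution in $V_{H_0}$.*

(iv) *The system has a certificate.*

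*If these statements fail, then some normalized instance on a separable space has an infinite-dimensional invariant subspace $H_0$ with $\inf_{V_{H_0}}\operatorname{res}>0$.*

*Proof* (iv)⇒(i). Run (19) with $u=0$ and a constant $\eta_t=\eta\le\frac12$, using nets of size $O(\eta^{-n})$. Since the instance is normalized, $R_t=1$ for all $t$. By (22),

$$\sum_t\|z^{t+1}-z^t\|^2\le1.$$

Hence $\delta_t\le2\eta$ for some $t\le\eta^{-2}$. Stop at the first such $t$ and put $z=z^{t+1}$. If $\eta$ is a sufficiently small multiple of $\varepsilon^{1/\gamma}$, Lemma 3.1(ii) shows that $z$ satisfies (8) with error at most $\varepsilon$. This takes $O(\eta^{-n-2})$ evaluations.

Next treat the diagonal blocks of (9) in order, keeping the earlier blocks fixed. Each block is an equation $y=Sy$, where $S$ is nonexpansive in a weighted norm. The values of $S$ are bounded by a constant $C_1$ depending only on the certificate. The iteration $y^0=0$, $y^{m+1}=(1-\tau)Sy^m$ satisfies

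$$\|y^m-Sy^m\|\le C_1(1-\tau)^m+C_1\tau.$$

With $\tau$ a small multiple of $\varepsilon$, the error in the block is at most $\varepsilon$ after $O(\varepsilon^{-1}\log(2/\varepsilon))$ steps. By triangularity, later blocks do not change this error. Return $\Psi(z,y)$.

(i)⇒(ii) is immediate.

(iv)⇒(iii). Let $z^*\in\Gamma$, and put $z=P_{H_0}z^*$ and $w=z^*-z$. This pair satisfies (A1). For $g$ in the graph of $T_{c(j)}|_{H_0}$, invariance gives $m_j(g)=q(g-z_j^*)\ge0$. So the restriction of $T$ to $H_0$ is compatible with $(z,w)$.

By Lemma 2.5(i), the pair is admissible, and then $z$ satisfies (8). Solve (9) in $H_0^k$ by Browder's theorem. The point $\Psi(z,y)$ is a solution in $V_{H_0}$.

Finally, suppose that there is no certificate. Take $(z^\circ,w^\circ)$ from Lemma 2.3. If (14) failed for $z^\circ$, pairing with the vectors of $E$ would give (7) with forced $\lambda^j$, that is, a certificate. So Lemma 2.9 applies.

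We obtain a compatible instance $T^\circ$ on a separable infinite-dimensional space $H_0\supset E$ whose residual is everywhere greater than some $\varepsilon_0>0$. After rescaling, we may assume that its values and $z^\circ\oplus w^\circ$ have norm at most one. By Lemma 2.5(ii), $T^\circ$ extends to a normalized instance on $H_0\oplus E'$, for which $H_0$ is invariant. This proves the last assertion and disproves (iii).

To disprove (ii), identify $H_0$ with $\ell^2$. Any finitely many graph points of $T^\circ$ have their components in a finite-dimensional subspace containing $E$. Embed $E'$ in the orthogonal complement of that subspace. Lemma 2.5(ii) then gives a normalized instance on $\ell^2$ that agrees with $T^\circ$ at those points.

Now answer the queries of a method as in (ii), for accuracy $\varepsilon_0$, by $T^\circ$. Every finite part of this run also occurs for a normalized instance, so the method stops and returns some $z$. Choose a normalized instance that agrees with $T^\circ$ at all queries and at the $n$ arguments of $z$. On this instance the method returns the same $z$, whose residual exceeds $\varepsilon_0$. This is a contradiction. □

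The last assertion of Theorem 3.2 defeats, on one fixed instance, every iteration that starts in $H_0$ and uses only evaluations and linear combinations, however its coefficients are chosen. Mann steps, inertial steps, Halpern steps with anchor in $H_0$, and projections onto half-spaces with computed normals are all of this kind.

Such an iteration can converge to $P_\Gamma u$ from the anchor $u$, even weakly, only if it can reach that point within the invariant subspace generated by $u$. The next theorem shows that this necessary condition is sufficient.

**Theorem 3.3** *For a system $(V,c)$, with no restriction on the ranges, the following statements are equivalent.*

(i) *For every consistent instance, $\Gamma$ is convex, and $P_\Gamma u\in V_{H_0}$ whenever $H_0$ is invariant and $u\in V_{H_0}$.*

(ii) *For every $j$ there is a forced $\lambda\in\Delta_{c(j)}$ such that $z_j=z_\lambda$ for all $z\in W$.*

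(iii) *For every consistent instance, $\Gamma$ is convex, and (19) with $\eta_t\to0$ converges strongly to $P_\Gamma u$ for every $u\in V_H$.*

*Proof* (ii)⇒(iii). By (ii), every point of $W_H$ satisfying (8) is a solution. For $z,z'\in\Gamma$, form (20) with $w=w'=0$. The resulting pair satisfies (A1), and $T$ is compatible with it. By Lemma 2.5(i), it is admissible and $\bar z$ satisfies (8). Thus $\Gamma$ is convex, and it is closed by continuity.

By Lemma 3.1(iii), $z^t$ converges to some $z^\infty\in\Gamma$. The point $v=P_\Gamma u$ is at least as close to $u$ as $z^\infty$, so $v\in C_t(R_t)$ for large $t$. Hence $\|z^t-u\|\le\|v-u\|$, and $z^\infty=v$.

(iii)⇒(i) follows from Lemma 3.1(i).

(i)⇒(ii). Take $(z^\circ,w^\circ)$ from Lemma 2.3, and put $H_0=E\oplus\mathbb Re$ with $\|e\|=1$. Extend any compatible instance on $H_0$ by Lemma 2.5(ii), so that $z^*=z^\circ+w^\circ$ is a solution. For $v=P_\Gamma z^\circ\in V_{H_0}$,

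$$0\ge\langle z^\circ-v,z^*-v\rangle=\|z^\circ-v\|^2.$$

Thus every compatible instance on $H_0$ sends $a_j^\circ$ to $b_j^\circ$ for all $j$.

Suppose that $a_j^\circ\notin Z_i$, where $i=c(j)$ and $Z_i$ is given by (10). Choose $r>0$ with $\operatorname{dist}(a_j^\circ,Z_i)\ge2r$, and take $B_1,\dots,B_p$ from Lemma 2.6. By (11), the mapping

$$x\mapsto B_ix+\sigma\,(r-\|x-a_j^\circ\|)_+\,e$$

is compatible for small $\sigma>0$. Its value at $a_j^\circ$ is not in $E$, a contradiction.

Hence $a_j^\circ=a_\lambda^\circ$ for some forced $\lambda\in\Delta_i$. Applying Lemma 2.5(i) to any compatible instance gives $b_j^\circ=b_\lambda^\circ$. The description of $W$ in Lemma 2.3 now yields (ii). □

*Remark* 3.4 Suppose that the matrix $K$ of a certificate is a strict contraction in a diagonally weighted norm. Then a solution is reached strongly on every consistent instance, bounded or not. Run (19) with $\eta_t\to0$ together with

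$$y_l^{t+1}=T_{i_l}\bigl((Dz^t+Ky^t)_l\bigr).$$

Let $y^\infty$ solve (9) for $z=z^\infty$, by the contraction principle. In the weighted norm,

$$\|y^{t+1}-y^\infty\|\le\|K\|\,\|y^t-y^\infty\|+\|D(z^t-z^\infty)\|.$$

Hence $\Psi(z^t,y^t)\to\Psi(z^\infty,y^\infty)\in\Gamma$.

## 4 Application

We first drop the assumption that a solution exists. The result is a converse to Browder's theorem.

**Theorem 4.1** *For a system $(V,c)$, the following statements are equivalent.*

(i) *Every instance with bounded ranges, on every Hilbert space, has a solution.*

(ii) *Every instance with bounded ranges on $\ell^2$ satisfies $\inf\operatorname{res}=0$.*

(iii) *Some pattern with $F=\emptyset$ is good.*

*Proof* Under (iii), solve (9) with $D=0$. Then $\iota(Ky,y)$ is a solution, which gives (i). Clearly (i) implies (ii).

If (iii) fails, take $E=\{0\}$, $z=0$ and $w_j=(1,0)$ for all $j$. Then $Q_\lambda(z,w)=1$ on $\Delta$. A pattern with $F\ne\emptyset$ admits no choice of the $\lambda^j$ in Lemma 2.9, and no pattern with $F=\emptyset$ is good. The hypothesis of that lemma holds vacuously, so (ii) fails. □

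Thus every unconditional existence theorem for a system (3) with bounded ranges can be proved by identifying some occurrences and applying Browder's theorem at most $n$ times.

**Theorem 4.2** *For systems with rational coefficients, it is decidable whether the conditions of Theorem 3.2 hold. The decision problem is NP-hard, even when $p=1$ and the coefficients are integers written in unary.*

*Proof* Admissible pairs can be realized in $\mathbb R^{2n}$, so $\Lambda$ and condition (7) are definable by first-order formulas over the real field. There are finitely many patterns and block structures. Hence the existence of a certificate is a first-order sentence, which is decidable by Tarski's theorem [24].

For hardness, let $k_1,\dots,k_N$ be positive integers with sum $ms$. Deciding whether they can be divided into $m$ groups of sum $s$ is NP-hard in the strong sense, since it contains 3-Partition [25]. Consider the equation

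$$\sum_{j=1}^Nk_j\,Tx_j=s\sum_{l=0}^{m-1}T\bigl(l\,T(0)\bigr) \tag{23}$$

in the unknowns $x_1,\dots,x_N$. If such a division exists, take $x_j=l\,T(0)$ on the $l$-th group. This solution lies in every invariant subspace, so condition (iii) of Theorem 3.2 holds.

If no division exists, let $T=\phi$ on $\ell^2$, as in Lemma 2.1(v). The points $l\phi(0)$ are distinct. By linear independence and the positivity of the $k_j$, a solution of (23) in $\ell^2$ would give a division. So there is none.

On $\ell^2\oplus\mathbb R$, prescribe in addition

$$T(0,2)=\frac1m\sum_{l=0}^{m-1}\phi\bigl(l\phi(0)\bigr).$$

All values lie in the unit ball and $(0,2)$ is at distance two from $\ell^2$. So the mapping is still nonexpansive, and it extends by Lemma 2.1(i). Now $x_1=\dots=x_N=(0,2)$ solves (23), while the invariant subspace $\ell^2$ contains no solution. Condition (iii) fails. □

We next return to the problem of [4], with resolvent evaluations in place of inverse strong monotonicity.

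**Corollary 4.3** *Let $A,A_1,\dots,A_N,M_A,M_B$ be maximal monotone. Suppose that there are $x,v,v',v_1,\dots,v_N$ with*

$$v\in Ax\cap(-M_Ax),\qquad v'\in Ax\cap(-M_Bx),\qquad v_i\in A_ix\cap(-N_Cx)\quad(1\le i\le N).$$

*Write this problem in the form (3) by means of (4). Then (19) with $\eta_t\to0$ converges strongly to $P_\Gamma u$.*

*Proof* The occurrences come in pairs of the form $(x+v,x-v)$ and $(x-v,x+v)$, on which $q$ takes opposite values. For the unit vector $e_j$ we have $Q_{e_j}(z,w)=q(w_j)$. By (A2), both values in each pair vanish at every admissible pair. Thus every $e_j$ is forced, and Theorem 3.3 applies. □

## 5 Examples

We use the following observation. If $K$ is a nonempty Browder matrix, no vector $y$ satisfies $|(Ky)_l|>|y_l|$ for all $l$, because the first diagonal block is nonexpansive.

*Example* 5.1 For real $\mu$, consider the abstract form of (2):

$$x=T_2\bigl(\mu x+(1-\mu)T_1x\bigr).$$

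If the two mappings are unrelated, the conditions of Theorem 3.2 hold exactly for $0\le\mu\le1$. If they are required to coincide, the conditions hold for all $\mu$.

*Solution.* Here $z_1=(x,y)$ and $z_2=(\mu x+(1-\mu)y,\,x)$. For $0\le\mu\le1$, Browder's theorem gives a solution in every invariant subspace.

For other $\mu$, take the scalars $x=1$ and $|y|<1$ with $|\mu+(1-\mu)y|>1$. This gives $w\in V$ with $q(w_1)>0$ and $q(w_2)>0$. For unrelated mappings, $(0,w)$ is admissible, so $\Lambda=\emptyset$. The only pattern with $F=\emptyset$ has $U_\pi=V$, which is itself a graph, and it is bad by the observation above.

For a shared mapping, the pattern with the single class $\{1,2\}$ is good, with $K=(1)$.

*Example* 5.2 Let $n\ge1$ and $\gamma_n\ne0$. The equation $\sum_{j=0}^n\gamma_jT^jx=0$ is solvable for every nonexpansive $T:\ell^2\to\ell^2$ with bounded range if and only if

$$\sum_{j=0}^n\gamma_j=0\qquad\text{or}\qquad|\gamma_0|\ge\sum_{j=1}^n|\gamma_j|.$$

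*Solution.* Each condition suffices by Browder's theorem. Conversely, write $z_j=(x_{j-1},x_j)$ with $\sum_j\gamma_jx_j=0$. By Theorem 4.1, some pattern with $F=\emptyset$ is good. On the graph of its matrix, $x_j$ is the free variable of the class of $j$, for each $j\ge1$.

Suppose that all classes are singletons. Then $\gamma_0\ne0$ and $V$ is that graph. If the second condition failed, we could take $x_j=\pm\rho^j$ for $j\ge1$, with the signs of the $\gamma_j$ and with $\rho<1$ close to one. This gives $|x_0|>|x_1|>\dots>|x_n|$, contrary to the observation.

Suppose instead that $j<k$ lie in one class. Then $x_{j-1}=x_{k-1}$ identically on the graph. If $j>1$, it follows that $j-1$ and $k-1$ lie in one class. Repeating this gives $x_0=x_{k-j}$. Setting all free variables equal to one yields $\sum_j\gamma_j=0$.

*Example* 5.3 Every consistent instance of

$$T_1x=T_2x=y,\qquad T_1y=T_2y=x,\qquad T_3x-T_3y=\tfrac12(x-y)$$

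can be solved by a strongly convergent method, through a certificate that averages occurrences.

*Solution.* For $i=1,2$, the occurrences of $T_i$ are $(x,y)$ and $(y,x)$. If $\lambda$ gives each of them weight $\frac12$, then $Q_\lambda$ vanishes identically on $V_H\times V_{H'}$. So this $\lambda$ is forced.

Let $F$ consist of these four occurrences, each assigned the corresponding midpoint $\lambda$. Put the two occurrences of $T_3$ in one class. This is a certificate with $K=(0)$ and $Dz=\frac12(x+y)$, and Remark 3.4 applies.

## 6 Conclusion

For nonexpansive mappings of bounded range and deterministic methods, we have classified all finite systems with scalar coefficients and arbitrary sharing. Whenever a bounded number of evaluations suffices for each accuracy in $\ell^2$, a polynomial number suffices, and the method consists of a shrinking projection followed by a triangular fixed point iteration. In every other case, some consistent instance has an invariant subspace on which the residual is bounded away from zero. The nearest-point characterization in Theorem 3.3 holds without boundedness.

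We have not determined the best exponent in Theorem 3.2, and we have not treated randomized methods. For unbounded ranges, the absence of a certificate still gives the negative conclusions, and a strictly contractive certificate gives strong convergence. The systems between these two cases are not classified here.
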